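# Optimal Estimation of Low Rank Density Matrices in the Least Favorable Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard model of quantum state tomography, an $m\times m$ density matrix of rank at most $r$ is estimated by measuring observables sampled uniformly from an orthonormal basis. For a basis of coherence $\mu\in[1,m]$, trace regression bounds give trace norm error $\delta$ from about $\mu m^2r^2/\delta^2$ measurements. We show that, when the outcomes obey Born's rule, the sample size needed in the least favorable basis is
$$\frac{m^2r^2}{\delta^2}\Bigl(\mu\wedge\frac{\sqrt\mu}{\delta}\wedge\frac mr\Bigr)$$
up to absolute constants. For pure states and fixed accuracy, the worst basis thus costs $m^{5/2}$ measurements, whereas penalized least squares can require $m^3$. We also obtain the rates for other Schatten norms, Bures distance and relative entropy. Finally, adaptive sampling removes the dependence on coherence altogether, and no nonadaptive design can do so.

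## 1. Introduction

*This paper asks how bad an orthonormal basis of observables can be for quantum state tomography.*

Denote by $\mathbb H_m$ the space of $m\times m$ Hermitian matrices with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$. Let $\mathcal S_m:=\{S\in\mathbb H_m:S\succeq0,\ \mathrm{tr}\,S=1\}$ be the set of *density matrices*, and let $\mathcal S_{r,m}$ consist of those of rank at most $r$. By *Born's rule*, measuring an observable $X\in\mathbb H_m$ in state $\rho$ returns each eigenvalue of $X$ with probability $\langle\rho,P\rangle$, where $P$ is the corresponding eigenprojector. Quantum state tomography (QST) is the problem of estimating $\rho$ from such outcomes.

### 1.1 Assumptions

We work in what Koltchinskii and Xia (2015) call the *standard QST model*.

**Assumption 1.** $\mathcal E=\{E_1,\dots,E_{m^2}\}$ is an orthonormal basis of $\mathbb H_m$ whose elements have operator norm at most $U$, where $m^{-1/2}\le U\le1$.

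**Assumption 2.** The observables $X_1,\dots,X_n$ are i.i.d. and uniform in $\mathcal E$, and $Y_i$ is the outcome of measuring $X_i$ on a fresh copy of $\rho$.

We call $\mu:=mU^2$ the *coherence*. The Pauli basis has $\mu=1$. The *matrix unit basis* has $\mu=m$. It consists of the matrices $e_ue_u^*$, $(e_ue_v^*+e_ve_u^*)/\sqrt2$ and $i(e_ue_v^*-e_ve_u^*)/\sqrt2$, $u<v$.

Koltchinskii and Xia (2015) bounded the trace norm and squared Bures errors by $rUm^{3/2}/\sqrt n$, up to logarithmic factors. Xia and Koltchinskii (2016) extended these results to all Schatten norms. The rate is optimal for the Pauli basis; see also Flammia et al. (2012) and Lowe and Nayak (2022). Coherent bases have been studied mainly from the viewpoint of compressed sensing (Gross, 2011; Badveli et al., 2020; Kakihara et al., 2025).

For general bases, the matching lower bounds of Koltchinskii and Xia concern a larger model, in which $Y$ is any bounded response with $\mathbb E(Y|X)=\langle\rho,X\rangle$. Their least favorable response takes the values $\pm U$. Born's rule cannot produce it unless $\mu=1$. Indeed, $\sum_jE_j^2$ does not depend on the orthonormal basis, and computing it for matrix units gives
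$$\sum_jE_j^2=mI,\qquad\text{hence}\qquad \mathbb EY^2=\langle\rho,\mathbb EX^2\rangle=\frac1m. \tag{1}$$
So the mean square of the outcome is the same in every basis. Does coherence then cost anything in the standard QST model, and if so, how much?

We show that, in the least favorable basis, trace norm error $\delta$ and squared Bures error $\delta$ (for $r\ge2$) require respectively
$$n\asymp\frac{m^2r^2}{\delta^2}\Bigl(\mu\wedge\frac{\sqrt\mu}{\delta}\wedge\frac mr\Bigr)\qquad\text{and}\qquad n\asymp\frac{m^2r^2}{\delta^2}\Bigl(\sqrt\mu\wedge\frac mr\Bigr). \tag{2}$$
As upper bounds, the term $\mu$ is the known one without its logarithms, and the term $m/r$ follows easily from (1). The terms with $\sqrt\mu$ and the matching lower bounds are, to our knowledge, new.

### 1.2 Preliminaries and Notations

The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\dots$. The Schatten $q$-norm is $\|A\|_q$, and the Ky Fan norm is $\|A\|_{(l)}:=\sum_{j\le l}s_j(A)$. Constants $c,C$ and those implicit in $\lesssim,\gtrsim,\asymp$ are absolute unless a subscript says otherwise. Set
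$$\sigma:=\frac{Um}{\sqrt n},\qquad \tau:=\frac{m^{3/2}}{\sqrt n},$$
so that $\sqrt m\le\tau/\sigma\le m$. The rates corresponding to (2) are
$$\varepsilon_r:=r\sigma\sqrt m\wedge(r^2\sigma\tau)^{1/3}\wedge\sqrt r\,\tau\wedge1,\qquad \beta_r:=r\sqrt{\sigma\tau}\wedge\sqrt r\,\tau\wedge1 .$$
For Schatten norms we use $\varepsilon_{r,q}:=\max_{1\le l\le r}l^{1/q-1}\varepsilon_l$. In particular, $\varepsilon_{r,1}=\varepsilon_r$.

Define
$$T_i:=\frac{m^2}{n}Y_iX_i,\qquad Z:=\sum_{i=1}^nT_i,\qquad \Xi:=Z-\rho,\qquad \Sigma:=n\,\mathbb ET_1^2 .$$
Then $\mathbb EZ=\rho$ and $\mathbb E\Xi^2\preceq\Sigma$. By (1), the bound $|Y_i|\le U$ and Parseval's identity,
$$\|T_i\|_\infty\le\sigma^2,\qquad \mathrm{tr}\,\Sigma=\tau^2,\qquad n\,\mathbb E|\mathrm{tr}(T_1A)|^2\le\sigma^2\|A\|_2^2 \tag{3}$$
for every complex $m\times m$ matrix $A$.

### 1.3 Estimation Methods

Least squares does not attain the rates (2); see Section 3.3. Our estimator uses the fact that, by (3), the noise can be large in only a few directions. These directions are set aside before $\rho$ is located, somewhat as heavy rows are trimmed in matrix completion (Keshavan et al., 2010).

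We use three independent samples of size $n$. This affects only constants, since replacing $n$ by $\lfloor n/3\rfloor$ changes the rates by bounded factors, and the rates are of order $1$ for $n\le2$. Compute $\hat\Sigma:=\sum_iT_i^2$ from the first sample, $Z'=\rho+\Xi'$ from the second, and $Z=\rho+\Xi$ from the third.

Let $\mathcal K$ be the set of $k\in\{1,2,4,\dots\}$ with $k\le m\wedge\sigma^{-2}$. For $k\in\mathcal K$, put $\lambda_k:=\tau/\sqrt k$ and define three projectors:

- $R_k$ projects onto the orthogonal complement of the $k$ leading eigenvectors of $\hat\Sigma$.
- $Q_k\preceq R_k$ is the spectral projector of $R_kZ'R_k$, acting on the range of $R_k$, for the interval $[-\lambda_k,\lambda_k]$.
- $P_k:=I-Q_k$. Its rank is denoted $d_k$, and $d_k\ge k$.

Let $\eta(d):=\sigma\sqrt d+\sigma^2d$. The *trimmed estimator* $\hat\rho$ is a minimizer over $\mathcal S_m$ of the convex function
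$$\Psi(S):=\frac{\|Z-S\|_2}{\tau}\vee\frac{\|Z-S\|_\infty}{\eta(m)}\vee\max_{k\in\mathcal K}\left[\frac{\|P_k(Z-S)P_k\|_\infty}{\eta(d_k)}\vee\frac{\|Q_kS\|_2}{\sqrt{\lambda_k}}\right].$$
It has no tuning constants and does not use the rank of $\rho$.

### 1.4 Distances between Density Matrices

The Bures distance is $H(S_1,S_2):=\min_V\|S_1^{1/2}-S_2^{1/2}V\|_2$, where $V$ ranges over unitary matrices. It is a metric on the positive semi-definite cone, and
$$H^2(S_1,S_2)=\mathrm{tr}\,S_1+\mathrm{tr}\,S_2-2\|S_1^{1/2}S_2^{1/2}\|_1$$
(Bhatia et al., 2019). For a projector $P$, polar decomposition gives
$$H^2(S,PSP)\le\|(I-P)S^{1/2}\|_2^2=\langle I-P,S\rangle. \tag{4}$$
The inequalities of Araki and Yamagami (1981) and Powers and Størmer (1970) give
$$\tfrac12\|S_1^{1/2}-S_2^{1/2}\|_2^2\le H^2(S_1,S_2)\le\|S_1-S_2\|_1. \tag{5}$$
The relative entropy is $K(S_1\|S_2):=\langle S_1,\log S_1-\log S_2\rangle$, and $K$ also denotes the classical Kullback–Leibler divergence. For density matrices (Koltchinskii and Xia, 2015, Lemma 2),
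$$\tfrac14\|S_1-S_2\|_1^2\le H^2(S_1,S_2)\le K(S_1\|S_2). \tag{6}$$

### 1.5 Concentration Inequalities

**Lemma 1.** *If $\sigma\le1$, then for every fixed matrix $A$ with $m$ rows,*
$$\mathrm{Var}\,\|\Xi A\|_2^2\le6\sigma^2\|A\|_2^2\ \mathbb E\|\Xi A\|_2^2 .$$

**Proof.** Let $\xi_i:=(T_i-\mathbb ET_i)A$ and $(B,B'):=\mathrm{Re\,tr}(BB'^*)$. The terms of
$$\|\Xi A\|_2^2=\sum_i\|\xi_i\|_2^2+2\sum_{i<j}(\xi_i,\xi_j)$$
are pairwise uncorrelated. The variance is therefore at most $n\mathbb E\|\xi_1\|_2^4+2n^2\mathbb E(\xi_1,\xi_2)^2$. By (3), $\|\xi_1\|_2\le2\sigma^2\|A\|_2$, and $n\mathbb E(\xi_1,B)^2\le\sigma^2\|A\|_2^2\|B\|_2^2$ for fixed $B$. This gives the bound $(4\sigma^4+2\sigma^2)\|A\|_2^2\,n\mathbb E\|\xi_1\|_2^2$. ∎

**Lemma 2.** *For a fixed projector $P$ of rank $d$ and all $x\ge6$,*
$$\mathbb P\{\|P\Xi P\|_\infty>4x\,\eta(d)\}\le2e^{-(x-5)d}.$$

**Proof.** For a unit vector $u$, Bernstein's inequality and (3) give $\mathbb P\{|u^*\Xi u|>\sigma\sqrt{2t}+2\sigma^2t\}\le2e^{-t}$. The unit sphere of the range of $P$ has a $1/4$-net of size at most $9^{2d}\le e^{5d}$. The norm $\|P\Xi P\|_\infty$ is at most twice the maximum of $|u^*\Xi u|$ over this net. Take $t=xd$. ∎

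The following case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) is needed only for adaptive sampling.

**Lemma 3.** *Let $A_i\succeq0$ be independent $k\times k$ matrices with $\|A_i\|_\infty\le b$ and $\sum_i\mathbb EA_i=I$. Then $\sum_iA_i\succeq I/2$ with probability at least $1-ke^{-1/(8b)}$.*

Section 2 constructs the least favorable basis. Sections 3.1 and 3.2 prove the matching upper bounds. Section 3.3 treats least squares, and Section 3.4 treats adaptive sampling.

## 2. Minimax Lower Bounds

For given $m$ and $U$, a single basis is least favorable for all ranks and sample sizes. Below, $\inf_{\check\rho}$ is taken over all estimators.

**Theorem 4.** *Let $64m^{-1/2}\le U\le1$. There is a basis satisfying Assumption 1 such that, under Assumption 2, for all $n\ge1$, $1\le r\le m$ and $q\in[1,\infty]$,*
$$\inf_{\check\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb E_\rho\|\check\rho-\rho\|_q\gtrsim\varepsilon_{r,q}. \tag{7}$$
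*If $r\ge2$, then also*
$$\inf_{\check\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb E_\rho K(\rho\|\check\rho)\ \ge\ \inf_{\check\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb E_\rho H^2(\check\rho,\rho)\gtrsim\beta_r. \tag{8}$$

**Proof.** Identity (1) limits the total noise. We arrange for a known component of the state to put this noise on the observables that carry information about the unknown component.

*Bases from matchings.* Partition the edges of the complete graph on $\{1,\dots,m\}$ into matchings. For a matching with edges $\{u_j,v_j\}$, $j=1,\dots,d$, and a vector $z\in\mathbb C^d$ with all $|z_j|=1$, set
$$E(z):=\frac1{\sqrt{2d}}\sum_{j=1}^d\bigl(z_je_{u_j}e_{v_j}^*+\bar z_je_{v_j}e_{u_j}^*\bigr).$$
The nonzero eigenvalues of $E(z)$ are $\pm(2d)^{-1/2}$, with eigenvectors $(e_{u_j}\pm\bar z_je_{v_j})/\sqrt2$. Also, $\langle E(z),E(z')\rangle=d^{-1}\mathrm{Re}\sum_jz_j\bar z'_j$.

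Let $z$ run over the $d$ Fourier vectors $(e^{2\pi i aj/d})_{j\le d}$ and their multiples by $i$. This gives an orthonormal basis of the Hermitian matrices supported on the edges of the matching. Do this for every matching, and add the $m$ diagonal matrices with entries
$$m^{-1/2}\bigl(\cos(2\pi au/m)+\sin(2\pi au/m)\bigr),\qquad u=1,\dots,m,$$
one for each $a=1,\dots,m$. The result is an orthonormal basis of $\mathbb H_m$, which we call a *matching basis*.

For an edge $e=\{u,v\}$, let $d(e)$ be the size of its matching, and write $|\Delta_e|:=|\Delta_{uv}|$ for $\Delta\in\mathbb H_m$.

**Lemma 5.** *Let $\rho,\rho'\in\mathcal S_m$ have the same diagonal, let $\Delta:=\rho-\rho'$, and let $\rho'\succeq xx^*$ for a vector $x$. Suppose that every matching on which $\Delta$ does not vanish contains an edge $\{u,v\}$ with $|x_u|-|x_v|\ge8^{-1/2}$. Then, for an observable of a matching $M$, the Kullback–Leibler divergence between the outcome distributions in states $\rho$ and $\rho'$ is at most $32(\sum_{e\in M}|\Delta_e|)^2$. Moreover, under Assumption 2,*
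$$K(\mathbb P_\rho\|\mathbb P_{\rho'})\le\frac{32n}{m^2}\sum_ed(e)|\Delta_e|^2 .$$

**Proof.** Diagonal observables have the same outcome distribution in both states. Let $E$ belong to a matching $M$ of size $d$, and let $\Pi$ be the diagonal projector onto the vertices of $M$. The eigenprojectors of $E$ are $I-\Pi$ and $(\Pi\pm\sqrt{2d}\,E)/2$. So the outcome $0$ has the same probability in both states, and the other two probabilities differ by $\pm\sqrt{d/2}\,\langle\Delta,E\rangle$.

If this difference is nonzero, both probabilities in state $\rho'$ are at least $(|x_u|-|x_v|)^2/2\ge1/16$. Bounding $K$ by the $\chi^2$-divergence gives $16d\langle\Delta,E\rangle^2$. The first claim follows from $|\langle\Delta,E\rangle|\le\sqrt{2/d}\sum_{e\in M}|\Delta_e|$. The second follows because $\langle\Delta,E\rangle^2$ sums to $2\sum_{e\in M}|\Delta_e|^2$ over the observables of $M$. ∎

*Choice of the matchings.* We use a classical fact due to de Werra and McDiarmid. If the edges of a graph split into at most $h$ matchings, then they split into $h$ matchings whose sizes differ by at most one. Indeed, if $|M|\ge|M'|+2$, some component of $M\cup M'$ is a path with one more edge in $M$ than in $M'$. Exchanging the two matchings along this path decreases the sum of the squared sizes.

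Put $D:=\tau^2/\sigma^2=m/U^2$ and $h:=\lfloor m/8\rfloor$. The assumption on $U$ gives
$$64\le\sqrt m\le\sqrt D\le m/64 .$$
Let $\mathcal L$ be the set of powers of two in $[\sqrt D,m/32]$. Its smallest element $k_0$ is less than $2\sqrt D$, and its largest element exceeds $m/64$.

Choose a set $W$ of $h$ vertices. For each $k\in\mathcal L$, choose a set $V_k$ of $k$ vertices, a set $V_k'$ of $\lceil D/k\rceil\le k$ vertices, and one more vertex $o_k$. All of these are taken disjoint, which uses at most $5m/16$ vertices. Fix a vertex $o_k'\in V_k'$.

Let $G_k$ be the complete graph on $V_k$, and let $G_k'$ be the complete bipartite graph between $V_k$ and $V_k'$. Their numbers of edges lie in $[D/4,k^2/2]$ and $[D,2D]$, respectively. Each graph splits into $k\le h$ matchings, by coloring an edge with the sum of the indices of its endpoints modulo $k$. Hence each splits into $h$ matchings of nearly equal sizes, which we index by $w\in W$.

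Add the edge $\{o_k',w\}$ to the $w$-th matching of $G_k$, and the edge $\{o_k,w\}$ to the $w$-th matching of $G_k'$. For a graph with $N$ edges, the enlarged matchings have sizes in $[N/h,N/h+2]$, and $N/h\ge2/U^2\ge2$. In particular,
$$d(e)\lesssim k^2/m\quad(e\in G_k),\qquad d(e)\lesssim D/m\quad(e\in G_k'). \tag{9}$$
At least $m^2/4+m$ edges remain. In the same way, split them into $m$ matchings of size at least $m/4$. Every element of the resulting matching basis has operator norm at most $U$.

*A packing.*

**Lemma 6.** *Let $k\ge64$ and $1\le l\le k/8$. There is a set $\mathcal O\subset\{\pm1\}^{k\times l}$ with $\log|\mathcal O|\ge kl/20$ such that, for all distinct $\Omega,\Omega'\in\mathcal O$,*
$$\|\Omega\Omega^*\|_2^2\lesssim k^2l,\qquad\|\Omega\Omega^*-\Omega'\Omega'^*\|_1\ge kl/2,\qquad\|\Omega-\Omega'\|_1\gtrsim l\sqrt k .$$

**Proof.** For a uniformly random sign matrix, $\|\Omega\|_\infty\le C\sqrt k$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Among the matrices satisfying this bound, take a maximal set $\mathcal O$ with the second property. The first property follows from the norm bound. The third follows from $\|\Omega\Omega^*-\Omega'\Omega'^*\|_1\le2C\sqrt k\,\|\Omega-\Omega'\|_1$.

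Fix $\Omega'$, and let $\Pi$ project onto its column span. Then $\|\Omega\Omega^*-\Omega'\Omega'^*\|_1\ge kl-\|\Pi\Omega\|_2^2$. For a random sign vector $\omega$ and an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|\Pi\omega\|^2/4}=\mathbb Ee^{\langle\Pi g,\omega\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{l/2}.$$
Therefore $\mathbb P\{\|\Pi\Omega\|_2^2\ge kl/2\}\le2^{l^2/2}e^{-kl/8}\le e^{-kl/16}$. By maximality, $|\mathcal O|\ge\frac12e^{kl/16}\ge e^{kl/20}$. ∎

We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose that states $\rho_\Omega$, $\Omega\in\mathcal O$, generate data distributions with pairwise divergences at most $kl/80$. Then every test errs with average probability at least $1/2$. Consequently, the minimax risk in any metric is at least a quarter of the smallest distance between these states.

Set $l:=\lceil r/1024\rceil$. Then $l\asymp r$ and $8l\le m/64$, and $l+1\le r$ if $r\ge2$. We index the rows of $\Omega$ by $V_k$ and regard its columns $\omega_1,\dots,\omega_l$ as vectors in $\mathbb C^m$.

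In both families below, the diagonal of $\rho_\Omega$ does not depend on $\Omega$. The difference $\Delta:=\rho_\Omega-\rho_{\Omega'}$ has rank at most $2l$, so $\|\Delta\|_q\ge(2l)^{1/q-1}\|\Delta\|_1$. Since the minimax risk is nondecreasing in $r$, bound (7) will follow once we obtain the separation $\|\Delta\|_1\gtrsim\varepsilon_l$.

*First family: small eigenvalues.* Let $r\ge2$. Take the smallest $k\in\mathcal L$ with $k\ge8l$, so that $k\le2\sqrt D\vee16l$. Define
$$\rho_\Omega:=(1-\kappa)e_{o_k'}e_{o_k'}^*+\frac{\kappa}{kl}\Omega\Omega^*,\qquad\kappa:=c\Bigl(1\wedge\frac{l\tau}{\sqrt k}\Bigr),$$
where $c\le1/4$ is a small constant. Lemma 5 applies with $x=\sqrt{1-\kappa}\,e_{o_k'}$. By (9) and Lemma 6,
$$K(\mathbb P_{\rho_\Omega}\|\mathbb P_{\rho_{\Omega'}})\lesssim\frac n{m^2}\cdot\frac{k^2}m\cdot\frac{\kappa^2}l=\frac{k^2\kappa^2}{\tau^2l}\le c^2kl,$$
so Fano's inequality applies when $c$ is small enough. Furthermore, $\|\Delta\|_1\ge\kappa/2$. By the block structure and (6),
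$$H^2(\rho_\Omega,\rho_{\Omega'})=\kappa H^2\Bigl(\frac{\Omega\Omega^*}{kl},\frac{\Omega'\Omega'^*}{kl}\Bigr)\ge\frac\kappa{16}.$$
Since $\tau D^{-1/4}=\sqrt{\sigma\tau}$, we have $\kappa\gtrsim\beta_l\asymp\beta_r$. Together with (6), this proves (8).

If $8l>\sqrt D$, then necessarily $r\ge2$, and $k\le16l$. Hence $\kappa\gtrsim1\wedge\sqrt l\,\tau\ge\varepsilon_l$, which is the separation needed for (7).

*Second family: rotated eigenvectors.* It remains to treat the case $8l\le\sqrt D$. Take $k\in\mathcal L$ with $lk\le D$, to be specified below. Choose distinct vertices $u_1,\dots,u_l\in V_k'$ with $u_1=o_k'$. Let $A_\Omega$ be the $m\times l$ matrix with columns
$$\sqrt{\frac{1-\kappa}l}\,e_{u_j}+\sqrt{\frac\kappa{kl}}\,\omega_j,\qquad\text{where}\quad\kappa:=c\Bigl(1\wedge kl^2\sigma^2\wedge\frac{l\tau}{\sqrt k}\Bigr),\quad c\le\frac14 .$$

- If $r\ge2$, put $\rho_\Omega:=xx^*+\frac12A_\Omega A_\Omega^*$ with $x:=(e_{o_k}+e_{o_k'})/2$. Lemma 5 applies because of the added edges.
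- If $r=1$, put $\rho_\Omega:=A_\Omega A_\Omega^*$. Every matching on which $\Delta$ does not vanish covers $o_k'$. Since $\sqrt{1-\kappa}-\sqrt\kappa\ge8^{-1/2}$, Lemma 5 applies with $x=A_{\Omega'}$.

In both cases, $\Delta$ is supported on $G_k\cup G_k'$, with $\sum_{e\in G_k'}|\Delta_e|^2\le4\kappa/l$ and $\sum_{e\in G_k}|\Delta_e|^2\lesssim\kappa^2/l$. By (9),
$$K(\mathbb P_{\rho_\Omega}\|\mathbb P_{\rho_{\Omega'}})\lesssim\frac{\kappa}{\sigma^2l}+\frac{k^2\kappa^2}{\tau^2l}\le2ckl,$$
so Fano's inequality applies again. The $V_k\times V_k'$ block of $\Delta$ gives
$$\|\Delta\|_1\gtrsim\frac{\sqrt\kappa}{l\sqrt k}\|\Omega-\Omega'\|_1\gtrsim\sqrt\kappa .$$

We now choose $k$ so that $\kappa\gtrsim\varepsilon_l^2$. Let $k^\circ:=\varepsilon_l^2/(l\sigma)^2$. The definition of $\varepsilon_l$ yields
$$k^\circ\le m,\qquad lk^\circ\le D,\qquad l\tau/\sqrt{k^\circ}\ge\varepsilon_l^2 .$$
If $k^\circ\ge k_0$, take the largest $k\in\mathcal L$ with $k\le k^\circ$. Then $k\ge k^\circ/64$, and all the requirements hold. If $k^\circ<k_0$, take $k=k_0$. Then $lk\le D/4$, $kl^2\sigma^2\ge\varepsilon_l^2$, and
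$$l\tau/\sqrt k\gtrsim l\sqrt{\sigma\tau}\ge\varepsilon_l^{3/2}\ge\varepsilon_l^2 .$$
This completes the proof of (7). ∎

Sampling from a nonuniform distribution does not remove the cost of coherence. Call a design *nonadaptive* if $X_1,\dots,X_n\in\mathcal E$ are chosen, possibly at random, before any outcome is observed.

**Theorem 7.** *For every $m\ge3$, there is an orthonormal basis of $\mathbb H_m$ such that, for every nonadaptive design,*
$$\inf_{\check\rho}\sup_{\rho\in\mathcal S_{1,m}}\mathbb E_\rho\|\check\rho-\rho\|_1\gtrsim1\wedge\Bigl(\frac{m^2}n\Bigr)^{1/4}\wedge\Bigl(\frac{m^3}n\Bigr)^{1/2}.$$

**Proof.** Take disjoint vertex sets $O,V,W$ of size $h:=\lfloor m/3\rfloor$, each labeled by $\mathbb Z_h$. For $a\in\mathbb Z_h$, let the matching $M_a$ consist of the edges inside $V$, and the edges between $O$ and $W$, whose labels sum to $a$. Let every other edge be a matching of size one, and use the corresponding matching basis.

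Given the design, let $n_{o,v}$ be the expected number of measurements of the two observables of the edge $\{o,v\}$, for $o\in O$ and $v\in V$. Choose $o$ with $\sum_vn_{o,v}\le n/h$. For $\omega\in\{\pm1\}^V$, let $\rho_\omega:=x_\omega x_\omega^*$, where
$$x_\omega:=\sqrt{1-\kappa}\,e_o+\sqrt{\kappa/h}\sum_{v\in V}\omega_ve_v,\qquad\kappa:=c\Bigl(1\wedge\frac m{\sqrt n}\wedge\frac{m^3}n\Bigr).$$

Flipping $\omega_v$ changes the entry on $\{o,v\}$ by at most $2\sqrt{\kappa/h}$. It changes at most one entry on each $M_a$, by $2\kappa/h$, and nothing else. All these matchings cover $o$. By Lemma 5, the divergence between the two data distributions is at most $C(n_{o,v}\kappa/h+n\kappa^2/h^2)$. For small $c$, the average of this bound over $v$ is at most $1/2$.

Following Assouad's method, draw $\omega$ uniformly and estimate $\omega_v$ by the sign of $\mathrm{Re}\,\check\rho_{ov}$. By Pinsker's inequality, the number $N$ of wrong signs satisfies $\mathbb EN\ge h/4$. Finally,
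$$\|\check\rho-\rho_\omega\|_1\ge\|\check\rho-\rho_\omega\|_2\ge\sqrt{\kappa(1-\kappa)N/h}\gtrsim\sqrt\kappa\,N/h. \qquad ∎$$

## 3. Spectral Trimming: Upper Bounds and Optimality

### 3.1 Bounds in Ky Fan Norms

The main bound holds for states of every rank.

**Theorem 8.** *Under Assumptions 1 and 2, for all $\rho\in\mathcal S_m$, the trimmed estimator satisfies*
$$\mathbb E_\rho\max_{1\le l\le m}\frac{\|\hat\rho-\rho\|_{(l)}}{\varepsilon_l}\le C .$$

**Proof.** If $\sigma>1$, then all $\varepsilon_l$ equal $1$ and the claim is trivial. So assume $\sigma\le1$. The key step shows that $Q_k$ sees little of $\rho$, however the noise is distributed. This is where positivity of $\rho$ is used.

**Lemma 9.** *For every fixed matrix $B$ with $\|B\|_2\le1$,*
$$\mathbb E\max_{k\in\mathcal K}\lambda_k^{-1}\|Q_k\rho^{1/2}B\|_2^2\le7 .$$

**Proof.** By (3), $\mathbb E\,\mathrm{tr}\,\hat\Sigma=\tau^2$ and $\mathbb E\|\hat\Sigma-\Sigma\|_2^2\le n\mathbb E\|T_1^2\|_2^2\le\sigma^4\tau^2$. Hence
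$$\gamma:=\frac{\mathrm{tr}\,\hat\Sigma}{\tau^2}+\frac{\|\hat\Sigma-\Sigma\|_2}{\sigma^2\tau}$$
has mean at most $2$. For $k\in\mathcal K$, we have $\sigma^2k\le\sigma\sqrt k\le\tau$, so $\sigma^2\tau\le\lambda_k^2$. Therefore
$$\|R_k\Sigma R_k\|_\infty\le\frac{\mathrm{tr}\,\hat\Sigma}k+\|\hat\Sigma-\Sigma\|_2\le\gamma\lambda_k^2 . \tag{10}$$

Condition on the first sample. Put
$$\rho_k:=R_k\rho R_k,\qquad G_k:=(\rho_k+\lambda_kI)^{-1}R_k\rho^{1/2},\qquad A_k:=G_kB .$$
Since $G_kG_k^*=\rho_k(\rho_k+\lambda_kI)^{-2}\preceq I/(4\lambda_k)$, we have $\|A_k\|_2^2\le1/(4\lambda_k)$. Also $R_kA_k=A_k$ and $Q_kR_k=Q_k$, so
$$Q_k\rho^{1/2}B=Q_k(\rho_k+\lambda_kI)A_k=Q_k(R_kZ'R_k+\lambda_kI)A_k-Q_k\Xi'A_k .$$
By the definition of $Q_k$, the first term on the right has Hilbert–Schmidt norm at most $2\lambda_k\|A_k\|_2\le\sqrt{\lambda_k}$. Thus
$$\lambda_k^{-1}\|Q_k\rho^{1/2}B\|_2^2\le2+2W_k,\qquad W_k:=\lambda_k^{-1}\|\Xi'A_k\|_2^2 .$$

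By (10), the conditional mean of $W_k$ is at most $\lambda_k^{-1}\mathrm{tr}(A_k^*\Sigma A_k)\le\gamma/4$. By Lemma 1, its conditional variance is at most $\gamma\sigma^2/\lambda_k^2\le\gamma k/m$. These variances sum to at most $2\gamma$, because $k$ runs over powers of two. Consequently,
$$\mathbb E\max_kW_k\le\mathbb E\bigl(\gamma/4+\sqrt{2\gamma}\bigr)\le5/2. \qquad ∎$$

We claim that $\mathbb E\Psi^2(\rho)\lesssim1$. For the first term of $\Psi$, use $\mathbb E\|\Xi\|_2^2\le\tau^2$. For the last, use Lemma 9 with $B=\rho^{1/2}$. For the operator norm terms, apply Lemma 2 conditionally on the first two samples. Since $d_k\ge k$, their maximum exceeds $4x$ with probability at most $6e^{5-x}$ for $x\ge6$. This proves the claim.

Next, $d_k-k$ is the number of singular values of $R_k(\rho+\Xi')R_k$ exceeding $\lambda_k$. By Weyl's inequality, this is at most the total number of singular values of $\rho$ and of $\Xi'$ exceeding $\lambda_k/2$. So
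$$d_k\le\zeta^2k+\Bigl(\mathrm{rank}(\rho)\wedge\frac2{\lambda_k}\Bigr),\qquad\zeta^2:=1+\frac{4\|\Xi'\|_2^2}{\tau^2},\qquad\mathbb E\zeta^2\le5 .$$
Set $\Gamma:=\zeta(1+\Psi(\rho))$. By the Cauchy–Schwarz inequality, $\mathbb E\Gamma\lesssim1$.

Let $\Delta:=\hat\rho-\rho$. We have $\Psi(\hat\rho)\le\Psi(\rho)$, $\|\Delta\|_\infty\le1$ and $1\wedge\eta(d)\le2\sigma\sqrt d$. Also, $\Delta-P_k\Delta P_k=Q_k\Delta+P_k\Delta Q_k$. The triangle inequality now gives
$$\|\Delta\|_2\lesssim\Gamma\tau,\qquad\|\Delta\|_\infty\lesssim\Gamma\sigma\sqrt m, \tag{11}$$
and, for all $k\in\mathcal K$,
$$\|P_k\Delta P_k\|_\infty\lesssim\Gamma\sigma\sqrt{k+(\mathrm{rank}(\rho)\wedge\lambda_k^{-1})},\qquad\|\Delta-P_k\Delta P_k\|_2\lesssim\Gamma\sqrt{\lambda_k}. \tag{12}$$

It suffices to show that
$$\|\Delta\|_{(l)}\lesssim\Gamma\varepsilon_l,\qquad l=1,\dots,m. \tag{13}$$
This follows from (11) and $\|\Delta\|_1\le2$, unless $\varepsilon_l=(l^2\sigma\tau)^{1/3}$. In that case, define $k^\circ$ by
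$$\sqrt{k^\circ}:=\frac{\varepsilon_l}{l\sigma}=\frac{l\tau}{\varepsilon_l^2}.$$
The inequalities $\varepsilon_l\le l\sigma\sqrt m$, $\varepsilon_l\le\sqrt l\,\tau$ and $\varepsilon_l\le1$ imply that $1\le k^\circ\le m\wedge\sigma^{-2}$ and $\tau\sqrt{k^\circ}\ge1$. So there is $k\in\mathcal K$ with $k^\circ/2<k\le k^\circ$, and it satisfies $\lambda_k^{-1}\le\sqrt{k^\circ}/\tau\le k^\circ$. By (12),
$$\|\Delta\|_{(l)}\le l\|P_k\Delta P_k\|_\infty+\sqrt l\,\|\Delta-P_k\Delta P_k\|_2\lesssim\Gamma\Bigl(l\sigma\sqrt{k^\circ}+\bigl(l\tau/\sqrt{k^\circ}\bigr)^{1/2}\Bigr)=2\Gamma\varepsilon_l. \qquad ∎$$

### 3.2 Optimality Properties of the Trimmed Estimator

**Theorem 10.** *Under Assumptions 1 and 2, for all $1\le r\le m$ and $\rho\in\mathcal S_{r,m}$,*
$$\mathbb E_\rho\|\hat\rho-\rho\|_q\lesssim_q\varepsilon_{r,q}\quad(q\in[1,\infty],\ q\ne3),\qquad\mathbb E_\rho H^2(\hat\rho,\rho)\lesssim\beta_r .$$
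*For $q=3$, the first bound holds with an additional factor $\log^{1/3}(er)$. Moreover, $\tilde\rho:=(1-\frac1n)\hat\rho+\frac1{mn}I$ satisfies $\mathbb E_\rho K(\rho\|\tilde\rho)\lesssim\beta_r\log(emn)$.*

**Proof.** The Schatten and Bures bounds are trivial if $\sigma>1$. For $\sigma\le1$, we keep the notation of the preceding proof.

*Schatten norms.* The matrix $\Delta$ has trace zero and at most $r$ negative eigenvalues, so $\|\Delta\|_1\le2\|\Delta\|_{(r)}$. Thus (13) settles the cases $q=1$ and $q=\infty$.

Let $1<q<\infty$ and $\phi(l):=l^{1/q-1}\varepsilon_l$. By (13), $s_l(\Delta)\lesssim\Gamma\varepsilon_l/l$. Hence
$$\|\Delta\|_q^q\le\sum_{l\le r}s_l^q(\Delta)+s_r^{q-1}(\Delta)\|\Delta\|_1\lesssim_q\Gamma^q\Bigl(\sum_{l\le r}\frac{\phi^q(l)}l+\phi^q(r)\Bigr).$$
The set $\{1,\dots,r\}$ splits into at most four intervals, on each of which $\phi(l)$ is proportional to $l^a$ for some $a\in\{\frac1q,\frac1q-\frac13,\frac1q-\frac12,\frac1q-1\}$.

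The sum over an interval is at most $C_q\varepsilon_{r,q}^q$ if $a\ne0$, and at most $\log(er)\,\varepsilon_{r,q}^q$ if $a=0$. The second case occurs only for $q=2$ or $q=3$. If it occurs for $q=2$, then $\phi=\tau$ on that interval, and (11) gives the claim directly.

*Bures distance.* If $\beta_r=\sqrt r\,\tau\wedge1$, use (5) and the bound for $q=1$. Otherwise $\beta_r=r\sqrt{\sigma\tau}$, $r\le\tau/\sigma$ and $\sigma\tau\le1$. Then there is $k\in\mathcal K$ with $\tau/(2\sigma)<k\le\tau/\sigma$, and $\lambda_k\le\sqrt{2\sigma\tau}$.

The matrix $P_k\Delta P_k$ has at most $r$ negative eigenvalues, and its trace is $\langle Q_k,\rho-\hat\rho\rangle$. Therefore
$$\|P_k\Delta P_k\|_1\le\langle Q_k,\rho-\hat\rho\rangle+2r\|P_k\Delta P_k\|_\infty .$$
By (4), (5) and the triangle inequality,
$$H^2(\hat\rho,\rho)\le3\bigl(\langle Q_k,\hat\rho\rangle+\|P_k\Delta P_k\|_1+\langle Q_k,\rho\rangle\bigr)\le6\langle Q_k,\rho\rangle+6r\|P_k\Delta P_k\|_\infty .$$
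Apply Lemma 9 with $B$ equal to $r^{-1/2}$ times the projector onto the range of $\rho$. This gives $\mathbb E\langle Q_k,\rho\rangle\le7r\lambda_k\lesssim\beta_r$. By (12), $r\|P_k\Delta P_k\|_\infty\lesssim\Gamma r\sigma\sqrt{k+r}\lesssim\Gamma\beta_r$. The Bures bound follows.

*Relative entropy.* We use a standard conversion; compare Flammia and O'Donnell (2024). Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $\rho$ and $\tilde\rho$. Then
$$K(\rho\|\tilde\rho)=\sum_{i,j}|u_i^*v_j|^2\Bigl(a_i\log\frac{a_i}{b_j}-a_i+b_j\Bigr).$$
We have $x\log x-x+1\lesssim(1+\log_+x)(\sqrt x-1)^2$ for $x\ge0$, and $a_i/b_j\le mn$. Together with (5), this gives
$$K(\rho\|\tilde\rho)\lesssim\log(emn)\,\|\rho^{1/2}-\tilde\rho^{1/2}\|_2^2\lesssim\log(emn)\bigl(H^2(\hat\rho,\rho)+n^{-1}\bigr).$$
It remains to note that $n^{-1}\le\beta_r$. ∎

Theorems 4 and 10 together answer the question of Section 1.1.

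**Corollary 11.** *Let $64m^{-1/2}\le U\le1$, and let $\mathcal E$ range over the bases satisfying Assumption 1. For all $n\ge1$ and $1\le r\le m$,*
$$\sup_{\mathcal E}\inf_{\check\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb E_\rho\|\check\rho-\rho\|_1\asymp\frac{rUm^{3/2}}{\sqrt n}\wedge\Bigl(\frac{r^2Um^{5/2}}n\Bigr)^{1/3}\wedge\sqrt{\frac{rm^3}n}\wedge1,$$
*and, for $r\ge2$,*
$$\sup_{\mathcal E}\inf_{\check\rho}\sup_{\rho\in\mathcal S_{r,m}}\mathbb E_\rho H^2(\check\rho,\rho)\asymp\frac{rU^{1/2}m^{5/4}}{\sqrt n}\wedge\sqrt{\frac{rm^3}n}\wedge1 .$$
*For the Schatten $q$-norm with $q\ne3$, the corresponding quantity is $\asymp_q\varepsilon_{r,q}$.*

Solving for $n$ gives (2) for all $\delta$ below an absolute constant.

**Remark 12.** For the Pauli basis, the trace norm and the squared Bures distance have the same rate when $r\ge2$. In the least favorable basis they separate. Take $U=1$ and a fixed $r\ge2$. The trace norm risk is of order $(m^{5/2}/n)^{1/3}$ for $m^{5/2}\le n\le m^4$, and it reaches the trace regression rate $(m^3/n)^{1/2}$ only for $n\gtrsim m^4$. The squared Bures risk is of order $(m^{5/2}/n)^{1/2}$ for all $n\ge m^{5/2}$, so it stays below that rate.

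**Remark 13.** If $U<64m^{-1/2}$, the rates of Theorem 10 reduce to the Pauli rates, for which see Koltchinskii and Xia (2015, Theorem 10). Two logarithmic gaps remain between Theorems 4 and 10: one for $q=3$ and one for relative entropy. The results concern the worst basis of a given coherence, and a particular basis may do better.

### 3.3 Suboptimality of Penalized Least Squares

By Theorem 10, $O(m^{5/2})$ measurements suffice to estimate a pure state with fixed accuracy in every basis. Least squares can need order $m^3$, whether it is penalized by von Neumann entropy, by rank, or not at all.

**Proposition 14.** *Let $\mathcal E$ be the matrix unit basis, $\rho=e_1e_1^*$ and $9m^2\log m\le n\le m^3/300$. Let $\bar\rho$ minimize*
$$\frac1n\sum_{i=1}^n(Y_i-\langle S,X_i\rangle)^2+\mathrm{pen}(S)$$
*over $\mathcal S_m$, where $\mathrm{pen}$ is any real function of the spectrum of $S$. Then $\|\bar\rho-\rho\|_1>1/4$ with probability at least $1-49/(m-1)$.*

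**Proof.** Only observables involving $e_1$ give nonzero outcomes. Hence $Z=ze_1e_1^*+ge_1^*+e_1g^*$ for some $z\ge0$ and $g\perp e_1$. Up to an additive constant, $m^2$ times the empirical risk equals
$$f(S)-2\langle Z,S\rangle,\qquad f(S):=\frac{m^2}n\sum_i\langle S,X_i\rangle^2 .$$
By Chernoff's bound, with probability at least $1-1/m$ no observable is sampled more than $2n/m^2$ times. On this event, $z\le2$ and $0\le f\le2$ on $\mathcal S_m$.

We have $\|\Xi e_1\|^2=(z-1)^2+\|g\|^2$ and $\mathbb E\|g\|^2=m^2(m-1)/(2n)$. By Lemma 1 and Chebyshev's inequality, $\|\Xi e_1\|^2\ge m^2(m-1)/(4n)>37$ with probability at least $1-48/(m-1)$. On the intersection of the two events, $\|g\|>6$.

Let $V$ be a unitary matrix with $Ve_1=(e_1+g/\|g\|)/\sqrt2$. The matrices $\bar\rho$ and $V\bar\rho V^*$ have the same penalty, so optimality of $\bar\rho$ gives $\langle Z,V\bar\rho V^*-\bar\rho\rangle\le1$. But $\|\bar\rho-\rho\|_1\le1/4$ would imply
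$$\langle Z,V\bar\rho V^*-\bar\rho\rangle\ge\|g\|-\frac z2-\frac12\|Z\|_\infty\ge\frac{\|g\|}2-z>1. \qquad ∎$$

Taking $f(S)=\|S\|_2^2$ gives the same conclusion for the projection estimator of Xia and Koltchinskii (2016).

### 3.4 Adaptive Sampling

We now drop Assumption 2 and allow the choice of $X_i\in\mathcal E$ to depend on earlier outcomes. Every basis then attains the Pauli rate.

**Theorem 15.** *Let $\mathcal E$ be any orthonormal basis of $\mathbb H_m$, let $1\le r\le m$, and let $n\ge Cm^2\log(2m)$ for a large enough constant $C$. There is an adaptive procedure, depending on $r$ and using at most $n$ measurements in $O(\log(2m))$ rounds, whose output $\check\rho$ satisfies*
$$\mathbb E_\rho H^2(\check\rho,\rho)\le\mathbb E_\rho\|\check\rho-\rho\|_1\lesssim\frac{rm}{\sqrt n}\qquad\text{for all }\rho\in\mathcal S_{r,m}.$$

**Proof.** We repeatedly halve a subspace that nearly supports $\rho$. The sampling weights are analogous to the leverage scores of Chen et al. (2015). Successive restriction to subspaces also appears, with unrestricted single-copy measurements, in Chen et al. (2023) and Flammia and O'Donnell (2024).

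*One round.* Start with $P=I$. While the rank $k$ of $P$ is at least $16r$, put
$$N:=\Bigl\lfloor\frac n{16}\sqrt{\frac km}\Bigr\rfloor,\qquad\lambda^2:=\frac{km}N,\qquad\pi(E):=\frac12\Bigl(\frac{\|PEP\|_2^2}{k^2}+\frac1{m^2}\Bigr).$$
Since $\sum_E\|PEP\|_2^2=k^2$, $\pi$ is a probability distribution on $\mathcal E$. Draw two fresh samples of size $N$ from $\pi$, and redefine
$$T_i:=\frac{Y_i\,PX_iP}{N\pi(X_i)},\qquad\Sigma:=N\,\mathbb ET_1^2 .$$
Here and within each round, expectations are conditional on the past. We have $N\mathbb ET_1=P\rho P$. By (1), $\mathrm{tr}\,\Sigma\le2k\lambda^2$. Since $\pi(E)\ge\|PEP\|_2/(km)$, we also have $\|T_i\|_\infty\le\lambda^2$.

Compute $\hat\Sigma:=\sum_iT_i^2$ from the first sample and $Z:=\sum_iT_i=P\rho P+\Xi$ from the second. Let $a:=\lfloor k/4\rfloor$. Obtain a projector $R$ from $P$ by removing the $a$ leading eigenvectors of $\hat\Sigma$. Obtain $Q$ from $R$ by removing the $a$ eigenvectors of $RZR$ whose eigenvalues are largest in modulus. The next round uses $P-Q$, which has rank $2a\le k/2$.

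We claim that $\mathbb E\langle Q,\rho\rangle\lesssim r\lambda$. Write $R\rho R=\sum_{j\le r}p_j\psi_j\psi_j^*$ with orthonormal $\psi_j$ in the range of $R$. Then
$$\langle Q,\rho\rangle\le\sum_jp_j\|Q\psi_j\|=\sum_j\|QR\rho R\psi_j\|\le r\,s_{a+1}(RZR)+\sum_j\|\Xi\psi_j\| .$$
By Weyl's inequality, $s_{a+1}(RZR)\le s_{a+1-r}(\Xi)\le\|\Xi\|_2\sqrt{8/k}$. This has mean at most $4\lambda$.

For the remaining sum, work on the range of $P$ and let $\Lambda:=\Sigma+\lambda^2P$. Apply Lemma 3 to the matrices $\Lambda^{-1/2}(T_i^2+\lambda^2P/N)\Lambda^{-1/2}$, with $b=2\lambda^2$. The assumption on $n$ ensures that $\lambda^{-2}\ge32\log m$. Hence $\Sigma\preceq2\hat\Sigma+\lambda^2P$, except on an event of probability at most
$$ke^{-1/(16\lambda^2)}\le e^{-1/(32\lambda^2)}\lesssim\lambda .$$
On that event, use $\langle Q,\rho\rangle\le1$. Outside it, the mean of $\|\Xi\psi_j\|^2$ given the first sample is at most
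$$\|R\Sigma R\|_\infty\le8\,\mathrm{tr}\,\hat\Sigma/k+\lambda^2,$$
and the right side has mean at most $17\lambda^2$. This proves the claim.

*Final step.* The ranks $k$ at least halve in each round, and $\lambda\lesssim(k/m)^{1/4}m/\sqrt n$. So the rounds use at most $n/2$ measurements in total. They end with a projector $P$ of rank $k<16r$ such that
$$\mathbb E\langle I-P,\rho\rangle\lesssim rm/\sqrt n .$$

The map $\mathcal P(A):=A-(I-P)A(I-P)$ is an orthogonal projection in $\mathbb H_m$. Its range has dimension $d\le2km$ and consists of matrices of rank at most $2k$. Draw $N:=\lfloor n/2\rfloor$ observables from $\pi(E):=\|\mathcal P(E)\|_2^2/d$, and put
$$Z:=\frac1N\sum_{i=1}^N\frac{Y_i\,\mathcal P(X_i)}{\pi(X_i)} .$$
Given $P$, this is an unbiased estimator of $\mathcal P(\rho)$. By (1), $\mathbb E\|Z-\mathcal P(\rho)\|_2^2\le dm/N$. Therefore
$$\mathbb E\|Z-\rho\|_1\le\sqrt{2kdm/N}+\mathbb E\langle I-P,\rho\rangle\lesssim rm/\sqrt n .$$
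Take $\check\rho$ to be a density matrix nearest to $Z$ in trace norm. ∎

**Remark 16.** In the basis of Theorem 7, estimating an arbitrary pure state with trace norm error $\delta\le cm^{-1/2}$ takes order $m^3/\delta^2$ nonadaptive measurements, but only $O(m^2/\delta^2)$ adaptive ones. By contrast, adaptivity does not improve the worst case trace norm rate over $\mathcal S_m$ when all single-copy measurements are allowed (Chen et al., 2023). Goldar et al. (2026) found an adaptive advantage for a structured family of states under Pauli basis measurements.
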